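\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem*{AssumptionA}{Assumption (A)}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\Ac{\mathcal{A}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Pc{\mathcal{P}}
\def\Wc{\mathcal{W}}
\def\eps{\varepsilon}
\newcommand{\nn}[1]{\llbracket #1\rrbracket}
\allowdisplaybreaks

\begin{document}

\title{Cooperative $n$-player game on the torus:\\ Sharp matching rates under drift and volatility control}
\author{Claude}
\date{Autonomous unpublished manuscript}
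\maketitle

\begin{abstract}
We consider the cooperative $n$-player game associated with a mean field control problem with bounded controls, and we ask how closely the planner can match the empirical measure of the players to a target law. The players are uniformly elliptic diffusions on the torus of dimension one or two, and there is no running cost. The target is any law that the mean field dynamics reaches with a control which is switched off near the horizon. We determine the order of the least expected $2$-Wasserstein distance at the horizon. When only the drift is controlled, it is of order $n^{-2/3}$ in dimension one and asymptotic to $\sqrt{\log n/(8\pi n)}$ in dimension two. Thus, whatever the positive bound on the drift, cooperation removes exactly one half of the quadratic matching cost of independent uniform points in dimension two. When the volatility is controlled, in an interval however small, the orders are $\sqrt{\log n}/n$ and $n^{-1/2}$, so that the Ajtai--Koml\'os--Tusn\'ady logarithm disappears altogether. The strategy attaining these two rates is a cascade of stages of decreasing length, each of which cancels the fluctuations created by the previous one.
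\end{abstract}

\section{Introduction}

This paper is concerned with the cooperative $n$-player game which approximates a mean field (or McKean--Vlasov) control problem, and with what the central planner of that game gains from observing all the players. Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR} use the value $v_n$ of such a game as a smooth substitute for the mean field value $v$ in their study of the Master Bellman equation. In their setting the controls are bounded, they act on the volatility as well as on the drift, and the rewards are Lipschitz continuous for the Wasserstein distance $\Wc_2$. The convergence of $v_n$ to $v$ comes from \cite{Lacker}. The errors in their comparison argument are measured by the distance between a law and the empirical measure of $n$ independent samples from it.

Players who cooperate, however, have no reason to remain independent. This suggests the following question. \emph{If the mean field planner can produce a law $\rho$ at time $T$, how close to $\rho$ can the planner of $n$ players bring their empirical measure, and does it matter which coefficient is controlled?} The answer is the gap $v-v_n$ for the terminal reward $-\Wc_2(\cdot,\rho)$.

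There are two benchmarks, which we recall for the uniform law on the torus $\T^d$. No configuration of $n$ points is closer to it than a constant times $n^{-1/d}$. Independent points attain this order when $d\geq3$, so the question is of interest for $d=1,2$. For $d=1$ their distance is of order $n^{-1/2}$. For $d=2$ it is of order $\sqrt{\log n/n}$, by the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, and Ambrosio, Stra and Trevisan \cite{AST} proved that its mean square is asymptotic to $\log n/(4\pi n)$; see \cite{AGT} for non-uniform densities.

Rates for $v_n-v$ have been studied mainly for controlled drifts with a convex running cost, see for instance \cite{CDJS,DDJ}. The closest work is the recent paper \cite{Munoz} of Munoz. For additive noise and $\Wc_1$-Lipschitz costs, it identifies the worst-case rate with that of independent samples when $d\geq2$. It also shows that cooperating particles beat independent ones when $d=1$, the optimal polynomial exponent being $4/7$. Those are worst-case results for a different class of problems, and they neither contain ours nor follow from them. In another direction, \cite{BDG,HL,LY} show that suitable hyperuniform planar point processes escape the logarithm of \cite{AKT}. There the process is given, whereas here it has to be produced by adapted bounded controls, against a noise which cannot be turned off. Multiscale online corrections of random points appear in \cite{DFGR}, where the planner may reject samples.

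We answer the question for the model in which each player has a drift of norm at most $K$ and a scalar diffusivity in $[1-\kappa,1+\kappa]$, with $\kappa<1$ and no running cost. The initial law is arbitrary. The target is any law reached by a mean field control which is switched off near $T$, and such targets are dense among the reachable ones. The least expected distance is given in the last two rows below (Theorems \ref{T:Drift} and \ref{T:Vol}). The first row recalls the root mean square distance for independent uniform points.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & $d=1$ & $d=2$\\ \hline
no control & $\asymp n^{-1/2}$ & $\sim\sqrt{\log n/(4\pi n)}$\\
drift only ($K>0$, $\kappa=0$) & $\asymp n^{-2/3}$ & $\sim\sqrt{\log n/(8\pi n)}$\\
volatility ($K\geq0$, $\kappa>0$) & $\asymp \sqrt{\log n}/n$ & $\asymp n^{-1/2}$
\end{tabular}
\end{center}
The rate $n^{-2/3}$ is a counterpart, for hard constraints, of the phenomenon found in \cite{Munoz}. We know of no earlier result resembling the other three. The constant $1/(8\pi)$ depends neither on $K$ nor on the target. The last row includes $K=0$, in which case every player is a martingale with uniformly elliptic noise. In dimension two, such players can still be arranged as accurately as a lattice, up to a constant factor.

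Let us describe the arguments. During a final interval of length $\tau$, a bounded drift moves each player by at most $K\tau$, while the noise renews all fluctuations at scales below $\sqrt\tau$. In dimension two the critical length is $\tau\approx n^{-1/2}$. The scales between $n^{-1/2}$ and $n^{-1/4}$ are therefore out of reach, and they carry one half of the logarithm. To obtain the constant we adapt the linearization of \cite{AST}, together with the two-step smoothing of \cite{AG}.

A change of volatility acts through two derivatives, so it is much stronger than a drift at small scales. The difficulties are that it acts only where players are present, and that the corrections for all scales must share one bounded interval. We divide the final period into stages of geometrically decreasing length. A delayed and randomized choice of the diffusivities makes the conditional mean of each stage exactly linear in the control (Lemma \ref{L:Stage}). Each stage then cancels the noise of the previous one above a threshold frequency, with each dyadic band truncated at its own level. The residual errors are almost orthogonal, and this gives the sharp power of the logarithm in dimension one.

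The plan is as follows. Section \ref{S:Setting} introduces the two control problems and the assumption on the target. Section \ref{S:Estimates} collects estimates on empirical measures. Section \ref{S:Drift} treats the control of the drift, and Section \ref{S:Vol} the control of the volatility.

\section{Mean field control problem and cooperative game}
\label{S:Setting}

\paragraph{Probability measures on the torus.}
Throughout, $d\in\{1,2\}$ and $\T^d=\R^d/\Z^d$, with geodesic distance $|x-y|$. The set $\Pc(\T^d)$ of probability measures carries the Wasserstein distances $\Wc_p$. We identify an absolutely continuous measure with its density.

\paragraph{Probabilistic setting and controls.}
Fix $T>0$, $\mu_{\rm in}\in\Pc(\T^d)$, $K\geq0$ and $\kappa\in[0,1)$, and set
\[
A\ :=\ \{b\in\R^d\colon|b|\leq K\}\times[1-\kappa,1+\kappa].
\]
A complete probability space supports the following independent objects: points $X_0^i$, $i\geq1$, with law $\mu_{\rm in}$; uniform variables $U^i$, $i\geq0$, on $[0,1]$; and $d$-dimensional Brownian motions $B^i$, $i\geq1$. Let $(\Fc_t)$ be the completed filtration generated by $U^0$ and $(X_0^i,U^i,B^i_{\cdot\wedge t})_{1\leq i\leq n}$. We denote by $\Ac^n$ the set of progressively measurable $A^n$-valued processes $(b^i,a^i)_{i\leq n}$. We denote by $\Ac$ the set of $A$-valued processes which are progressively measurable for the filtration of $(X_0^1,U^1,B^1)$ alone. The variable $U^0$ provides the planner with a sequence of independent random draws.

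\paragraph{State equation and value functions.}
The positions of the players and their empirical measure are
\[
X_t^i\ =\ X_0^i+\int_0^tb_s^i\,ds+\int_0^t\sqrt{2a_s^i}\,dB_s^i\pmod{\Z^d},\qquad\mu_t^n\ =\ \frac1n\sum_{i=1}^n\delta_{X_t^i}.
\]
Given a target $\rho\in\Pc(\T^d)$, the values of the mean field problem and of the game are
\[
v\ :=\ \sup_{\Ac}\big\{-\Wc_2(\P_{X_T^1},\rho)\big\},\qquad v_n\ :=\ \sup_{\Ac^n}\E\big[-\Wc_2(\mu_T^n,\rho)\big].
\]
Lifted periodically to $\R^d$, these data satisfy Assumptions (A)--(D) of \cite{CGKPR}, and $v_n$ is the value of the game in \cite[Appendix A]{CGKPR}, without the auxiliary noise. We make one assumption on the target.

\begin{AssumptionA}
There exist $T_0\in(0,T/2]$ and a control $\alpha^*\in\Ac$, equal to $(0,1)$ on $[T-2T_0,T]$, under which $X_T^1$ has law $\rho$.
\end{AssumptionA}

\begin{Remark}
Assumption \textup{(A)} holds for the law at time $T$ of an uncontrolled player. In particular it holds when $\mu_{\rm in}$ and $\rho$ are uniform. Switching a control off on $[T-2T_0,T]$ changes the terminal law by $O(\sqrt{T_0})$ in $\Wc_2$. Hence the targets satisfying \textup{(A)} are dense in the set of reachable laws.
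\end{Remark}

Assumption (A) is in force from now on, and we may take $T_0\leq1$. Let $\rho_t$ be the law of $X_t^1$ under $\alpha^*$. For $t\in[T-T_0,T]$, the measures $\rho_t$ solve the heat equation and have smooth densities. Their derivatives are bounded uniformly in $t$, and $\rho_t\geq\beta$ for some $\beta>0$. If each player follows its own copy of $\alpha^*$ up to time $t$, the points $X_t^i$ are independent with law $\rho_t$. Set
\[
\Ec_{n,p}\ :=\ \inf_{\Ac^n}\E\big[\Wc_2(\mu_T^n,\rho)^p\big]^{1/p},\qquad1\leq p\leq2.
\]
Then $v=0$ and $v-v_n=\Ec_{n,1}$. We shall prove lower bounds for $p=1$ and upper bounds for $p=2$.

The letters $c,C$ denote positive constants which may depend on the data but not on $n$, and $n$ is always large. We write $h:=n^{-1/d}$ for the typical spacing of the players.

\section{Estimates on empirical measures}
\label{S:Estimates}

\paragraph{Heat semigroup and dyadic decomposition.}
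For $k\in\Z^d$, let $\hat f(k)=\int e^{-2\pi\mathrm ik\cdot x}f(dx)$ and $\omega_k=4\pi^2|k|^2$. We set $\|f\|_{H^s}^2=\sum_{k\neq0}\omega_k^s|\hat f(k)|^2$. For a random function $f$ we write
\[
\nn f_p\ :=\ \E\big[\|f\|_{L^p}^p\big]^{1/p},\qquad\nn f_{H^s}\ :=\ \E\big[\|f\|_{H^s}^2\big]^{1/2}.
\]
The heat semigroup $P_t=e^{t\Delta}$ has multiplier $e^{-t\omega_k}$, and its kernel $p_t$ is a periodized Gaussian. Consequently $\Wc_p(\mu,P_t\mu)\leq C_p\sqrt t$, and
\begin{gather}
p_t(x)+\sqrt t\,|\nabla p_t(x)|\ \leq\ Ct^{-d/2}e^{-|x|^2/(8t)}\qquad(t\leq1),\label{Heat1}\\
p_s\leq(t/s)^{d/2}p_t\quad(s\leq t),\qquad p_t(x+z)\leq2e^{|z|^2/(4t)}p_{2t}(x).\label{Heat2}
\end{gather}
The letter $N$ always ranges over $\{1,2,4,\ldots\}$. Fix a smooth radial function $\chi$, supported in $\{1/2\leq|k|\leq2\}$, with $\sum_N\chi(k/N)=1$ for $|k|\geq1$. Let $\Pi_N$ be the multiplier $\chi(k/N)$. Its kernel $g_N$ satisfies $\|D^lg_N\|_{L^r}\leq CN^{l+d(1-1/r)}$ for $l=0,1$ and $1\leq r\leq\infty$.

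On the range of $\Pi_N$, a smooth multiplier $\sigma$ has $L^p$ operator norm at most $C$ times the $C^{d+1}$ norm of $\sigma(N\cdot)$ on $\{1/4\leq|k|\leq4\}$. This follows by cutting $\sigma$ off and bounding the $L^1$ norm of its kernel, see \cite[Section 2.1]{BCD}. For $f$ in that range we thus have
\begin{equation}\label{Bernstein}
\begin{gathered}
\|D^lf\|_{L^p}\leq C_lN^l\|f\|_{L^p},\qquad\|\nabla(-\Delta)^{-1}f\|_{L^p}\leq CN^{-1}\|f\|_{L^p},\\
\|P_tf\|_{L^p}\leq Ce^{-ctN^2}\|f\|_{L^p},\qquad\|\coth(-t\Delta)f\|_{L^p}\leq C\Big(1+\frac1{tN^2}\Big)\|f\|_{L^p}.
\end{gathered}
\end{equation}
We often use that $\sum_NN^se^{-ctN^2}\leq C_st^{-s/2}$ for $s>0$. We also absorb positive powers of $tN^2$ into $e^{-ctN^2}$ by decreasing $c$.

\paragraph{Transport inequalities.}
The next lemma is standard, see \cite{AST,Ledoux,Peyre}.

\begin{Lemma}\label{L:Transport}
Let $q_0,q_1$ be smooth positive probability densities, $\phi=(-\Delta)^{-1}(q_1-q_0)$, and $\mu\in\Pc(\T^d)$.
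\begin{enumerate}[\upshape 1)]
\item If $q_0\geq\gamma$ for a constant $\gamma>0$, then $\Wc_p(q_0,q_1)\leq p\,\gamma^{1/p-1}\|\nabla\phi\|_{L^p}$ for $p\geq2$.
\item If $q_0,q_1\geq w$ for a positive function $w$, then $\Wc_2(q_0,q_1)^2\leq\int|\nabla\phi|^2/w$.
\item For smooth $f$, we have $\int f\,d(\mu-\rho)\leq\|\nabla f\|_{L^2(\rho)}\Wc_2(\mu,\rho)+\frac12\|D^2f\|_{L^\infty}\Wc_2(\mu,\rho)^2$.
\item If $d=1$, then $\|\mu-\rho\|_{H^{-1}}\leq C\,\Wc_2(\mu,\rho)$.
\end{enumerate}
\end{Lemma}
\begin{proof}[\textbf{Proof.}]
The curve $q_s=(1-s)q_0+sq_1$ solves the continuity equation with velocity $\nabla\phi/q_s$. Hence $\Wc_p(q_0,q_1)\leq\int_0^1(\int|\nabla\phi|^pq_s^{1-p})^{1/p}ds$. Items 1) and 2) follow from $q_s\geq(1-s)\gamma$ and $q_s\geq w$, respectively.

Now let $(X,Y)$ be an optimal coupling of $\rho$ and $\mu$. Item 3) is Taylor's formula for $f(Y)-f(X)$. When $d=1$ we also have $|f(Y)-f(X)|\leq2|Y-X|\,\mathsf Mf'(X)$, where $\mathsf M$ is the Hardy--Littlewood maximal operator. Since $\rho$ is bounded, this gives $\int f\,d(\mu-\rho)\leq C\|f'\|_{L^2}\Wc_2(\mu,\rho)$, which is item 4).
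\end{proof}

\paragraph{Fluctuations.}
Our first estimate shows that a noise acting for a short time $t$ creates little fluctuation at frequencies below $t^{-1/2}$.

\begin{Lemma}\label{L:Noise}
Let $\Hc$ be a $\sigma$-algebra, and let $x^1,\ldots,x^n$ be $\Hc$-measurable points with empirical measure $\mu$. Suppose that, given $\Hc$, the points $Y^1,\ldots,Y^n$ are independent and $Y^i$ has a density bounded by $\Gamma p_t(\cdot-x^i)$. Let $\nu$ be their empirical measure and $\xi=\nu-\E[\nu|\Hc]$. Then, for $p\in\{4,6\}$,
\[
\nn{\Pi_N\xi}_p\ \leq\ C_\Gamma\,\big(1\wedge N\sqrt t\big)\,\Big((hN)^{d/2}+(hN)^{d(1-1/p)}\Big)\,\nn{P_t\mu}_p^{1/2}.
\]
\end{Lemma}
\begin{proof}[\textbf{Proof.}]
Fix $x$ and write $\Pi_N\xi(x)=\frac1n\sum_i\zeta_i$, with $\zeta_i=g_N(x-Y^i)-\E[g_N(x-Y^i)|\Hc]$. For $r\in\{2,p\}$ and any $\Hc$-measurable number $m$,
\[
\E\big[|\zeta_i|^r\big|\Hc\big]\ \leq\ 2^r\,\Gamma\,P_t\big(|g_N-m|^r\big)(x-x^i).
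\]
We can take $m=0$. We can also take $m=P_tg_N(x-x^i)$ and use the Poincar\'e inequality $\E|F(\gamma)-\E F(\gamma)|^r\leq C_r\E|\nabla F(\gamma)|^r$ for a standard Gaussian vector $\gamma$, see \cite{Pisier}. Thus, for both $\varphi=|g_N|$ and $\varphi=\sqrt t\,|\nabla g_N|$,
\[
\frac1n\sum_i\E\big[|\zeta_i|^r\big|\Hc\big]\ \leq\ C_\Gamma\,(\varphi^r*P_t\mu)(x).
\]
Rosenthal's inequality \cite{Rosenthal} states that $\E|\sum\zeta_i|^p\leq C_p(\sum\E\zeta_i^2)^{p/2}+C_p\sum\E|\zeta_i|^p$ for independent centered variables. We apply it conditionally on $\Hc$, integrate in $x$ and use Young's inequality. This yields
\[
\nn{\Pi_N\xi}_p\ \leq\ C_\Gamma\Big(n^{-1/2}\|\varphi\|_{L^2}\nn{P_t\mu}_{p/2}^{1/2}+n^{1/p-1}\|\varphi\|_{L^p}\Big).
\]
The claim follows from the bounds on $g_N$ and from $1\leq\nn{P_t\mu}_{p/2}\leq\nn{P_t\mu}_p$.
\end{proof}

\begin{Remark}\label{R:iid}
Lemma \ref{L:Noise} applies to independent points with law $\rho_s$, $s\in[T-T_0,T]$. It suffices to take $t=1$ and $x^i=0$, since $p_1$ is bounded above and below.
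\end{Remark}

\begin{Lemma}\label{L:Sup}
Let $d=2$, $\eps\in(0,1/2)$ and $s=n^{\eps-1}$. Let $\nu$ be the empirical measure of $n$ independent points, with $\E\nu\leq C\log n$, and let $\xi=\nu-\E\nu$. Let $g,\psi$ be deterministic functions with
\[
\|g\|_{L^\infty}+\|g\|_{L^2}^2\leq C/s,\qquad\|\nabla g\|_{L^\infty}\leq Cs^{-3/2},\qquad|\psi|\leq C.
\]
Then, for each fixed $\delta>0$, $\P(\|g*(\psi\xi)\|_{L^\infty}>\delta)=o(1/n)$, uniformly over such $\nu,g,\psi$.
\end{Lemma}
\begin{proof}[\textbf{Proof.}]
At a given point, $g*(\psi\xi)$ is an average of $n$ independent centered variables, bounded by $C/s$ and with mean variance at most $C\log n/s$. By Bernstein's inequality, its modulus exceeds $\delta/2$ with probability at most $2\exp(-c_\delta n^\eps/\log n)$. The function is $Cn^{3/2}$-Lipschitz, so a union bound over a grid of $C_\delta n^3$ points completes the proof.
\end{proof}

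The last lemma gives the lower bounds in dimension one. For a vector martingale, $\langle M\rangle$ denotes the sum of the quadratic variations of its coordinates.

\begin{Lemma}\label{L:Mart}
Let $(M_r)_{s\leq r\leq t}$ be a continuous martingale in a Euclidean space, with $M_s$ bounded. Suppose that $\sigma^2\leq\langle M\rangle_t-\langle M\rangle_s\leq\Gamma\sigma^2$ for constants $\sigma,\Gamma>0$. Then $\E|M_t|\geq c_\Gamma\,\sigma$, where $c_\Gamma>0$ depends only on $\Gamma$.
\end{Lemma}
\begin{proof}[\textbf{Proof.}]
We argue conditionally on the past at time $s$, and set $V=|M_s|^2+\sigma^2$. Then $\E|M_t|^2\geq V$. It\^o's formula and Doob's inequality give $\E|M_t-M_s|^4\leq24\Gamma^2\sigma^4$, so $\E|M_t|^4\leq C_\Gamma V^2$. By H\"older's inequality,
\[
\E|M_t|\ \geq\ (\E|M_t|^2)^{3/2}(\E|M_t|^4)^{-1/2}\ \geq\ c_\Gamma\sqrt V.\qedhere
\]
\end{proof}

\section{Control of the drift}
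\label{S:Drift}

In this section $\gamma^1,\ldots,\gamma^n$ are independent standard Gaussian vectors. When $d=2$ and $0<s<t\leq1$, we use the truncated Green function
\[
G_{s,t}\ :=\ \int_s^t(p_r-1)\,dr,
\]
whose Fourier coefficients are $(e^{-s\omega_k}-e^{-t\omega_k})/\omega_k$ for $k\neq0$. By Parseval's identity,
\[
\|\nabla G_{s,t}\|_{L^2}^2=\int_{2s}^{s+t}(p_r(0)-1)\,dr-\int_{s+t}^{2t}(p_r(0)-1)\,dr.
\]
Moreover $p_r(0)=\frac1{4\pi r}+O(1)$, and \eqref{Heat1} gives $|\nabla G_{s,t}(z)|\leq C/|z|$. Hence, for $G=G_{s,t}$,
\begin{equation}\label{Green}
\begin{gathered}
G(0)=\frac1{4\pi}\log\frac ts+O(1),\qquad\|\nabla G\|_{L^2}^2=\frac1{4\pi}\log\frac ts+O(1),\\
\int|z|\,|\nabla G(z)|^2dz\leq C,\qquad\|G\|_{L^1}+\|G\|_{L^2}^2\leq Ct.
\end{gathered}
\end{equation}
The Fourier series show that $p_s$ and the entries of $D^2G_{s,t}$ satisfy the conditions on $g$ in Lemma \ref{L:Sup}.

We first bound from below the error created by a short period of free motion, uniformly in the starting configuration.

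\begin{Proposition}\label{P:Free}
Let $x^1,\ldots,x^n\in\T^d$ and $\tau\in(0,1]$. Let $\nu$ be the empirical measure of the points $Y^i=x^i+\sqrt{2\tau}\gamma^i$, and set $W=\Wc_2(\nu,\rho)$. The following bounds hold uniformly in $x^1,\ldots,x^n$.
\begin{enumerate}[\upshape 1)]
\item If $d=1$, then $\E W\geq c\,\tau^{1/4}n^{-1/2}$.
\item If $d=2$ and $\tau=n^{-1/2}$, then $\E W\geq(1-o(1))\sqrt{\log n/(8\pi n)}$.
\end{enumerate}
\end{Proposition}
\begin{proof}[\textbf{Proof.}]
\emph{Step I. Dimension one.} Let $\nu_t$ be the empirical measure of the points $x^i+\sqrt2B_t^i$, and choose $N\in[\tau^{-1/2},2\tau^{-1/2})$. The process
\[
M_t=\big(e^{-\omega_k(\tau-t)}\hat\nu_t(k)-\hat\rho(k)\big)_{N\leq k<2N},\qquad0\leq t\leq\tau,
\]
is a martingale with deterministic bracket $\langle M\rangle_\tau=\frac1n\sum_k(1-e^{-2\omega_k\tau})\geq N/(2n)$. Lemma \ref{L:Transport}-4) and Lemma \ref{L:Mart} give $\E W\geq c\,\E|M_\tau|/N\geq c(Nn)^{-1/2}$, which is item 1).

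\smallskip
\noindent\emph{Step II. Dimension two: the mean density.} We may assume $\E W\leq\sqrt{\log n/n}$, since otherwise there is nothing to prove. An optimal coupling moves a mass at most $W$ by more than $\sqrt W$. Therefore every ball of radius $r$ has $\nu$-mass at most $C(r^2+W)$. By \eqref{Heat1} and the layer cake formula, $P_\tau\nu\leq C(1+W/\tau)$. Set $q_i=p_\tau(\cdot-x^i)$ and $\bar\rho=\E\nu=\frac1n\sum_iq_i$. By \eqref{Heat2},
\begin{equation}\label{MeanDensity}
\bar\rho\ \leq\ 2P_\tau\bar\rho\ =\ 2\,\E[P_\tau\nu]\ \leq\ C\sqrt{\log n}.
\end{equation}
Since $1/\rho$ is Lipschitz continuous and has $\rho$-integral one, we also have
\begin{equation}\label{InvRho}
\E\Big|\int\rho^{-1}d\nu-1\Big|\ \leq\ C\,\E W\ =\ o(1).
\end{equation}

\smallskip
\noindent\emph{Step III. A test function.} Fix $\eps\in(0,1/2)$ and define
\[
s=n^{\eps-1},\qquad G=G_{s,\tau},\qquad L=\frac1{4\pi}\log\frac\tau s=\frac{1-2\eps}{8\pi}\log n,\qquad\xi=\nu-\bar\rho.
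\]
Let $f=G*(\xi/\rho)$, $I=\int f\,d(\nu-\rho)$ and $V=\int|\nabla f|^2\rho$. We use independence, the bound $\rho(x)\leq\rho(y)(1+C|x-y|)$, \eqref{Green} and \eqref{InvRho} to get
\begin{equation}\label{EV}
\E V\ \leq\ \frac1n\iint|\nabla G(x-y)|^2\,\frac{\rho(x)\bar\rho(y)}{\rho(y)^2}\,dx\,dy\ \leq\ \frac{L+C}n\int\frac{\bar\rho}\rho\ =\ (1+o(1))\frac Ln.
\end{equation}
We claim that $nI/L\to1$ in probability. Write
\[
I\ =\ \frac1{n^2}\sum_{i,j}\Psi_{ij}+\int\frac{G*(\bar\rho-\rho)}\rho\,d\xi,\qquad\Psi_{ij}:=\iint\frac{G(x-y)}{\rho(y)}(\delta_{Y^i}-q_i)(dx)(\delta_{Y^j}-q_j)(dy).
\]
Since $\|G\|_{L^1}\|q_i\|_{L^\infty}\leq C$, we have $\Psi_{ij}=G(Y^i-Y^j)/\rho(Y^j)+O(1)$. The diagonal terms thus contribute $\frac1n(L\int\rho^{-1}d\nu+O(1))$ to $I$.

For $i\neq j$, the variable $\Psi_{ij}$ is centered given $Y^i$ and also given $Y^j$. Terms with different pairs $\{i,j\}$ are therefore orthogonal. So the off-diagonal contribution has second moment at most
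\[
\frac2{n^4}\sum_{i\neq j}\E\Psi_{ij}^2\ \leq\ \frac C{n^2}\big(1+\|\bar\rho\|_{L^\infty}\|G\|_{L^2}^2\big)\ \leq\ \frac C{n^2}.
\]
By \eqref{Green} and \eqref{MeanDensity}, the last term of $I$ has second moment at most $\frac Cn\|G\|_{L^1}^2\log n\leq Cn^{-2}\log n$. Both second moments are $o(L^2/n^2)$, and the claim follows from \eqref{InvRho}.

\smallskip
\noindent\emph{Step IV. Conclusion.} Let $\ell=(1-\eps)L/n$. By Step III and Lemma \ref{L:Sup}, the event $E=\{I\geq\ell,\ \|D^2f\|_{L^\infty}\leq2\eps\}$ has probability $1-o(1)$. On $E$, Lemma \ref{L:Transport}-3) gives $\ell\leq W\sqrt V+\eps W^2$, and hence $W\geq\ell/(\sqrt V+\sqrt{\eps\ell})$. By the Cauchy--Schwarz inequality and \eqref{EV},
\[
\E W\ \geq\ \frac{\ell\,\P(E)^2}{\sqrt{\E V}+\sqrt{\eps\ell}}\ \geq\ (1-o(1))\,\frac{1-\eps}{1+\sqrt\eps}\sqrt{\frac Ln}.
\]
All the estimates are uniform in the starting points. Letting $\eps\to0$ proves item 2).
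\end{proof}

We now exhibit configurations for which these bounds are attained. For $t\in[T-T_0,T]$, partition $\T^d$ into $n$ cells of $\rho_t$-mass $1/n$ and diameter at most $Ch$. When $d=1$, take arcs. When $d=2$, take $\lfloor\sqrt n\rfloor$ parallel strips whose masses are multiples of $1/n$ and as equal as possible, and cut each strip into rectangles.

A \emph{stratified sample} of $\rho_t$ consists of independent points $Z^1,\ldots,Z^n$, where $Z^i$ has the law $\rho_t$ conditioned on the $i$-th cell. Its empirical measure is within $Ch$ of $\rho_t$ for $\Wc_4$. For $h^2\leq\tau\leq T-t$, let $\nu^{t,\tau}$ be the empirical measure of the points $Z^i+\sqrt{2\tau}\gamma^i$, with the $\gamma^i$ independent of the sample. Then $\E\nu^{t,\tau}=\rho_{t+\tau}$.

\begin{Proposition}\label{P:Strat}
Let $t\in[T-T_0,T]$.
\begin{enumerate}[\upshape 1)]
\item If $\nu$ is the empirical measure of $n$ independent points with law $\rho_t$, then
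\[
\E[\Wc_4(\nu,\rho_t)^4]^{1/4}\ \leq\ Cn^{-1/2}(\log n)^{d-1}.
\]
\item If $d=1$ and $h^2\leq\tau\leq T-t$, then $\E[\Wc_4(\nu^{t,\tau},\rho_{t+\tau})^4]^{1/4}\leq C\tau^{1/4}n^{-1/2}$.
\item If $d=2$ and $\tau=n^{-1/2}(\log n)^2$, then $\E[\Wc_2(\nu^{T-\tau,\tau},\rho)^2]\leq(1+o(1))\log n/(8\pi n)$.
\end{enumerate}
\end{Proposition}
\begin{proof}[\textbf{Proof.}]
In each case we write $\nu$ for the empirical measure and $\xi=\nu-\E\nu$.

\smallskip
\noindent\emph{Step I. Items 1) and 2).} We apply $P_{h^2}$ to both measures and use Lemma \ref{L:Transport}-1) and \eqref{Bernstein}. This gives
\[
\E[\Wc_4(\nu,\E\nu)^4]^{1/4}\ \leq\ Ch+C\sum_NN^{-1}e^{-ch^2N^2}\nn{\Pi_N\xi}_4.
\]
In the stratified case, fix a point $x^i$ in each cell and let $\mu$ be their empirical measure. By \eqref{Heat2}, the density of $Z^i+\sqrt{2\tau}\gamma^i$ is at most $Cp_{2\tau}(\cdot-x^i)$, and $P_{2\tau}\mu\leq CP_{4\tau}\rho_t\leq C$. Lemma \ref{L:Noise} therefore bounds the series by
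\[
C\sum_NN^{-1}(1\wedge N\sqrt\tau)(hN)^{d/2}e^{-ch^2N^2}.
\]
By Remark \ref{R:iid}, the same bound with $\tau=1$ holds in item 1). The last sum is at most $C\tau^{1/4}\sqrt h$ when $d=1$, and at most $Ch\log n$ when $d=2$. Both quantities dominate $h$.

\smallskip
\noindent\emph{Step II. Item 3).} Fix $\eps\in(0,1/2)$ and let $s=n^{\eps-1}$. By Lemma \ref{L:Sup} and the smoothness of $\rho$, both $P_s\nu$ and $P_s\rho$ are at least $(1-\eps)\rho$, outside an event of probability $o(1/n)$. That event is negligible because $\Wc_2\leq1$.

On its complement we apply items 1) and 2) of Lemma \ref{L:Transport} along the chain $\nu$, $P_{1/n}\nu$, $P_s\nu$, $P_s\rho$, $\rho$. We use $\|P_r\rho-\rho\|_{H^{-1}}\leq Cr$ and $(-\Delta)^{-1}P_s\xi=G_{s,\tau}*\xi+(-\Delta)^{-1}P_\tau\xi$. The result is
\[
\Wc_2(\nu,\rho)\leq\frac C{\sqrt n}+C\|\nabla G_{1/n,s}*\xi\|_{L^2}+C\|P_\tau\xi\|_{H^{-1}}+\bigg(\int\frac{|\nabla G_{s,\tau}*\xi|^2}{(1-\eps)\rho}\bigg)^{1/2},
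\]
with $C$ independent of $\eps$. Each point lies at mean square distance at most $C\tau$ from the corresponding $x^i$. Hence $\E|\hat\xi(k)|^2\leq\frac1n(1\wedge C\tau\omega_k)$. Together with \eqref{Green}, this gives
\[
\E\|\nabla G_{1/n,s}*\xi\|_{L^2}^2\leq\frac{\eps\log n+C}n,\qquad\E\|P_\tau\xi\|_{H^{-1}}^2\leq\frac{C\tau}n\,p_{2\tau}(0)\leq\frac Cn.
\]
For the main term, independence and \eqref{Green} give, for large $n$,
\[
\E\int\frac{|\nabla G_{s,\tau}*\xi|^2}\rho\ \leq\ \frac1n\iint|\nabla G_{s,\tau}(x-y)|^2\frac{\rho(y)}{\rho(x)}\,dx\,dy\ \leq\ \frac1n\Big(\frac1{4\pi}\log\frac\tau s+C\Big)\ \leq\ \frac{\log n}{8\pi n}.
\]
We conclude by Minkowski's inequality, letting first $n\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{Theorem}[Drift control]\label{T:Drift}
Let Assumption \textup{(A)} hold, with $\kappa=0$ and $K>0$, and let $p\in[1,2]$.
\begin{enumerate}[\upshape 1)]
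\item If $d=1$, then $c\,n^{-2/3}\leq\Ec_{n,p}\leq C\,n^{-2/3}$ for all large $n$.
\item If $d=2$, then $\displaystyle\lim_{n\to\infty}\frac n{\log n}\,\Ec_{n,p}^2=\frac1{8\pi}$.
\end{enumerate}
\end{Theorem}
\begin{proof}[\textbf{Proof.}]
\emph{Step I. Lower bounds.} Take any control. Let $\nu$ be the empirical measure of the points $X_{T-\tau}^i+\sqrt2(B_T^i-B_{T-\tau}^i)$. Then $\Wc_2(\mu_T^n,\nu)\leq K\tau$, and Proposition \ref{P:Free} applies to $\nu$ conditionally on $\Fc_{T-\tau}$.

For $d=2$ we take $\tau=n^{-1/2}$, so that $K\tau=o(\sqrt{\log n/n})$. For $d=1$ we take $\tau=\delta n^{-2/3}$ and obtain $\Ec_{n,1}\geq(c\delta^{1/4}-K\delta)n^{-2/3}$. The coefficient is positive for small $\delta$.

\smallskip
\noindent\emph{Step II. A strategy.} We rematch the players repeatedly by optimal transport; repeated recoupling is also the main tool of \cite{Munoz}. Take durations $\tau_1,\ldots,\tau_J\geq h^2$ with sum at most $T_0$. Set $t_0=T-\sum_j\tau_j$ and $t_j=t_{j-1}+\tau_j$. Until $t_0$ the players follow independent copies of $\alpha^*$.

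Auxiliary particles $\tilde X^i$ start from $X_{t_0}^i$ and satisfy $d\tilde X^i=\sqrt2\,dB^i$ between jumps. At each time $t_{j-1}$, $1\leq j\leq J$, the planner draws a new stratified sample of $\rho_{t_{j-1}}$. The auxiliary particles are matched to it by a $\Wc_4$-optimal permutation, and each $\tilde X^i$ jumps to its partner by a shortest vector $D_j^i$. On $(t_{j-1},t_j]$, player $i$ uses as drift the projection of $D_j^i/\tau_j$ onto the ball of radius $K$. This control is admissible, and
\[
|X_T^i-\tilde X_T^i|\ \leq\ \sum_{j=1}^J\big(|D_j^i|-K\tau_j\big)^+\ \leq\ \sum_{j=1}^J\frac{|D_j^i|^2}{K\tau_j}.
\]
The Brownian increments after $t_{j-1}$ are independent of the sample and of the permutation. So, just before $t_j$, the empirical measure of the auxiliary particles has the law of $\nu^{t_{j-1},\tau_j}$. Consequently
\begin{equation}\label{DriftUpper}
\Ec_{n,2}\ \leq\ \E\big[\Wc_2(\nu^{T-\tau_J,\tau_J},\rho)^2\big]^{1/2}+\sum_{j=1}^J\frac{m_j^2}{K\tau_j},\qquad m_j:=\E\Big[\frac1n\sum_i|D_j^i|^4\Big]^{1/4}.
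\end{equation}

\smallskip
\noindent\emph{Step III. Upper bounds.} For $d=2$, take $J=1$ and $\tau_1=n^{-1/2}(\log n)^2$. Proposition \ref{P:Strat}-1) gives $m_1\leq Cn^{-1/2}\log n$. The sum in \eqref{DriftUpper} is then $O(n^{-1/2})$, and Proposition \ref{P:Strat}-3) gives the result.

For $d=1$, take $\tau_j=2^{-j}T_0$, and let $J$ be the last index with $\tau_J\geq n^{-2/3}$. Items 1) and 2) of Proposition \ref{P:Strat} give $m_j\leq C\tau_j^{1/4}n^{-1/2}$. Hence
\[
\Ec_{n,2}\ \leq\ C\tau_J^{1/4}n^{-1/2}+C\tau_J^{-1/2}n^{-1}\ \leq\ Cn^{-2/3}.\qedhere
\]
\end{proof}

\section{Control of the volatility}
\label{S:Vol}

We now suppose that $\kappa>0$. For $\tau>0$, let
\[
S_\tau\ :=\ \tfrac12\big(P_{(1+\kappa)\tau}+P_{(1-\kappa)\tau}\big),\qquad Q_\tau\ :=\ \tfrac12\big(P_{(1+\kappa)\tau}-P_{(1-\kappa)\tau}\big).
\]
Their multipliers are $e^{-\tau\omega_k}\cosh(\kappa\tau\omega_k)$ and $-e^{-\tau\omega_k}\sinh(\kappa\tau\omega_k)$. Both operators are contractions of every $L^p$. The multiplier of $Q_\tau$ has modulus at most $1\wedge\tau\omega_k$, and $\|P_tf-f\|_{L^6}\leq C\sqrt t\|\nabla f\|_{L^6}$. Therefore
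\begin{equation}\label{Q}
\|Q_\tau f\|_{H^{s-2}}\leq\tau\|f\|_{H^s},\qquad\|Q_\tau f\|_{H^{-1}}\leq\sqrt\tau\|f\|_{L^2},\qquad\|Q_\tau f\|_{L^6}\leq C\sqrt\tau\|\nabla f\|_{L^6}.
\end{equation}

Our strategy is built from \emph{stages}. Suppose that the control has been defined up to time $t$. Let $\Hc$ be generated by $(X_0^i,U^i,B^i_{\cdot\wedge t})_{1\leq i\leq n}$ and by those draws of the planner which have already been used. Let $u$ be an $\Hc$-measurable random Borel function on $\T^d$ such that
\begin{equation}\label{Constraint}
|u|\ \leq\ P_\tau\mu_t^n.
\end{equation}
The stage with parameters $(\tau,u)$ occupies $(t,t+2\tau]$ and uses no drift. During its first half, $a^i=1$ for all $i$. At time $t+\tau$, using a new independent draw for each player, the planner assigns to a player located at $y$ the diffusivity
\[
1\pm\kappa\qquad\text{with probability}\qquad\frac12\Big(1\pm\frac{u(y)}{P_\tau\mu_t^n(y)}\Big).
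\]
This diffusivity is kept during the second half. The rule is fixed at time $t$ and applied only at time $t+\tau$. This delay is what allows us to divide by a smooth density.

\begin{Lemma}\label{L:Stage}
Given $\Hc$, the points $X_{t+2\tau}^i$ are independent, their densities are bounded by $8\,p_{4\tau}(\cdot-X_t^i)$, and
\[
\E[\mu_{t+2\tau}^n|\Hc]\ =\ S_\tau P_\tau\mu_t^n+Q_\tau u.
\]
\end{Lemma}
\begin{proof}[\textbf{Proof.}]
Given $\Hc$, the motion of each player depends only on its own Brownian increments and its own draw. This proves independence. Bounding both probabilities by one, we see that the density of $X_{t+2\tau}^i$ is at most $(p_{(2+\kappa)\tau}+p_{(2-\kappa)\tau})(\cdot-X_t^i)$, and \eqref{Heat2} gives the stated bound. Finally, at time $t+\tau$, the players receiving the diffusivity $1\pm\kappa$ contribute $\frac12(P_\tau\mu_t^n\pm u)$ to the conditional mean of the empirical measure. We apply $P_{(1\pm\kappa)\tau}$ to these two measures and add.
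\end{proof}

\begin{Theorem}[Volatility control]\label{T:Vol}
Let Assumption \textup{(A)} hold, with $\kappa\in(0,1)$ and $K\geq0$, and let $p\in[1,2]$. Then, for all large $n$:
\begin{enumerate}[\upshape 1)]
\item if $d=1$, then $c\sqrt{\log n}/n\leq\Ec_{n,p}\leq C\sqrt{\log n}/n$;
\item if $d=2$, then $c\,n^{-1/2}\leq\Ec_{n,p}\leq C\,n^{-1/2}$.
\end{enumerate}
\end{Theorem}
\begin{proof}[\textbf{Proof.}]
Steps I--IV give the upper bounds in both dimensions, and Step V gives the lower bounds.

\smallskip
\noindent\emph{Step I. The cascade.} Let $\tau_0\in(0,T_0/4]$ be a small constant, fixed below, and set $\tau_j=256^{-j}\tau_0$. Let $J$ be the last index with $\tau_J\geq h^2$, so that $J\leq C\log n$. Define $t_J=T$ and $t_j=t_{j+1}-2\tau_j$ for $j<J$. Then $t_0\geq T-T_0$. We also set
\[
N_j:=\frac h{\tau_j},\qquad\eta_j:=\frac h{\sqrt{\tau_j}}\leq1,\qquad\eps_j:=\eta_j^{(d-1)/2}\leq1.
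\]
The threshold $N_j$ need not be dyadic, and it may be smaller than one.

The players follow independent copies of $\alpha^*$ until $t_0$. They then go through stages with parameters $(\tau_j,u_j)$, $0\leq j<J$. Write $\mu_j=\mu_{t_j}^n$, $S_j=S_{\tau_j}$ and $Q_j=Q_{\tau_j}$, and let $\Hc_j$ be the $\sigma$-algebra $\Hc$ at time $t_j$. The noises are
\[
\xi_0:=\mu_0-\rho_{t_0},\qquad\xi_{j+1}:=\mu_{j+1}-\E[\mu_{j+1}|\Hc_j].
\]
Each $\xi_j$ is $\Hc_j$-measurable and has total mass zero.

The function $u_j$ has two parts. The first, $\bar u_j:=\tanh(-\kappa\tau_j\Delta/2)P_{\tau_j}\rho_{t_j}$, is deterministic. Since $\cosh x-\sinh x\tanh(x/2)=1$, it satisfies
\begin{equation}\label{Reference}
S_jP_{\tau_j}\rho_{t_j}+Q_j\bar u_j\ =\ \rho_{t_{j+1}}.
\end{equation}
Moreover $|\bar u_j|\leq\tau_j\sum_k\omega_k|\hat\rho_{t_j}(k)|\leq C\tau_0$, with $C$ independent of $\tau_0$. We fix $\tau_0$ so that $|\bar u_j|\leq\beta/4$.

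The second part acts against $\xi_j$. For $N\geq N_j$, let
\[
w_{j,N}:=\coth(-\kappa\tau_j\Delta)\,\Pi_NP_{\tau_j}\xi_j,\qquad\theta_{j,N}:=\frac\beta{50}\Big(\frac{N_j}N\Big)^{1/8}.
\]
The function $w_{j,N}$ would cancel one band of the noise exactly:
\begin{equation}\label{Cancel}
S_j\Pi_NP_{\tau_j}\xi_j+Q_jw_{j,N}\ =\ 0.
\end{equation}
We truncate it at the level $\theta_{j,N}$ and define
\[
\tilde u_j:=\sum_{N\geq N_j}\theta_{j,N}\tanh\big(w_{j,N}/\theta_{j,N}\big),\qquad u_j:=(\bar u_j+\tilde u_j)\,1_{\{P_{\tau_j}\mu_j\geq\beta/2\}}.
\]
Because of the factor $P_{\tau_j}$, the series over $N$ converge together with all their derivatives. Since $\sum_N\theta_{j,N}\leq\frac\beta{50}(1-2^{-1/8})^{-1}\leq\beta/4$, the constraint \eqref{Constraint} holds.

Three errors are left by this choice. They come from the low frequencies, from the truncation, and from the regions which contain too few players:
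\[
\ell_j:=\sum_{N<N_j}\Pi_NP_{\tau_j}\xi_j,\qquad r_j:=\tilde u_j-\sum_{N\geq N_j}w_{j,N},\qquad z_j:=u_j-\bar u_j-\tilde u_j.
\]
Set $R_j:=\mu_j-\rho_{t_j}-\xi_j$ and $y_j:=P_{\tau_j}(\mu_j-\rho_{t_j})$. Then $R_0=0$. By Lemma \ref{L:Stage}, \eqref{Reference} and \eqref{Cancel},
\begin{align}
R_{j+1}\ &=\ S_jy_j+Q_j\tilde u_j+Q_jz_j\label{Rec1}\\
&=\ S_jP_{\tau_j}R_j+F_j+Q_jz_j,\qquad F_j:=S_j\ell_j+Q_jr_j.\label{Rec2}
\end{align}
Finally, $P_{\tau_j}\rho_{t_j}\geq\beta$ implies
\begin{equation}\label{z}
|z_j|\ \leq\ \tfrac\beta2\,1_{\{|y_j|>\beta/2\}}.
\end{equation}

\smallskip
\noindent\emph{Step II. The density stays under control.} Let $\delta_j=\nn{y_j}_6$ and $\Theta=1+\max_{j\leq J}\delta_j$, which is finite for each $n$. We show that $\Theta\leq C$.

For $j\geq1$, Lemma \ref{L:Stage} allows us to apply Lemma \ref{L:Noise} to $\xi_j$, with $t=4\tau_{j-1}=1024\,\tau_j$ and $\nn{P_t\mu_{j-1}}_6\leq C\Theta$. For $j=0$ we use Remark \ref{R:iid}. We then apply \eqref{Bernstein}, write $hN=\eta_j\sqrt{\tau_j}N$, and absorb powers of $\sqrt{\tau_j}N$ into the exponential. This gives
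\begin{align}
\nn{\Pi_NP_{\tau_j}\xi_j}_6\ &\leq\ C\sqrt\Theta\,\eps_j\sqrt{\tau_jhN^3}\;e^{-c\tau_jN^2},&&0\leq j\leq J,\label{NoiseBand}\\
\nn{w_{j,N}}_6\ &\leq\ C\sqrt\Theta\,\eps_j\sqrt{N_j/N}\;e^{-c\tau_jN^2},&&0\leq j<J.\label{wBand}
\end{align}
We sum over $N$, using \eqref{Q}, \eqref{Bernstein} and $|\nabla\tilde u_j|\leq\sum_N|\nabla w_{j,N}|$. We obtain
\[
\nn{P_{\tau_j}\xi_j}_6\ \leq\ C\sqrt{\Theta\eta_j},\qquad\nn{Q_j\tilde u_j}_6\ \leq\ C\sqrt{\tau_j}\sum_NN\nn{w_{j,N}}_6\ \leq\ C\sqrt{\Theta\eta_j}.
\]
Now $y_{j+1}=P_{\tau_{j+1}}(R_{j+1}+\xi_{j+1})$, and $|z_j|\leq|y_j|$ by \eqref{z}. Hence \eqref{Rec1} gives, for some constant $C_1$,
\[
\delta_0\leq C_1\sqrt{\Theta\eta_0},\qquad\delta_{j+1}\leq2\delta_j+C_1\sqrt{\Theta\eta_{j+1}}.
\]
Since $\sqrt{\eta_{j+1}}=4\sqrt{\eta_j}$, induction yields $\delta_j\leq2C_1\sqrt{\Theta\eta_j}$. In particular $\Theta\leq1+2C_1\sqrt\Theta$. We conclude that
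\begin{equation}\label{delta}
\Theta\leq C,\qquad\delta_j\leq C\sqrt{\eta_j}.
\end{equation}

\smallskip
\noindent\emph{Step III. The error of one stage.} By \eqref{z}, $|z_j|\leq C|y_j|^3$. So \eqref{Q} and \eqref{delta} give
\begin{equation}\label{zBound}
\nn{Q_jz_j}_{H^{-1}}\ \leq\ C\sqrt{\tau_j}\,\delta_j^3\ \leq\ Ch\sqrt{\eta_j}.
\end{equation}
We next show that $F_j$ has size $\eps_jh$ in $H^{-1}$ and is concentrated near the frequency $N_j$, in the sense that
\begin{equation}\label{FBound}
\nn{F_j}_{H^{-1+\sigma}}\ \leq\ C\eps_j\,h\,N_j^\sigma,\qquad\sigma=\pm\tfrac18.
\end{equation}
For the low frequencies, \eqref{NoiseBand} and $\tau_jN_j=h$ give
\[
\nn{S_j\ell_j}_{H^{-1+\sigma}}\ \leq\ C\eps_j\sqrt{\tau_jh}\sum_{N<N_j}N^{1/2+\sigma}\ \leq\ C\eps_j\,h\,N_j^\sigma.
\]
For the truncation, write $r_j=\sum_{N\geq N_j}r_{j,N}$, where $r_{j,N}=\theta_{j,N}\,\phi(w_{j,N}/\theta_{j,N})$ and $\phi(x)=\tanh x-x$. We have $|\phi^{(l)}(x)|\leq2|x|^{3-l}$ for $l=0,1,2$. The chain rule, H\"older's inequality, \eqref{Bernstein} and \eqref{wBand} then give
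\[
\nn{D^lr_{j,N}}_2\ \leq\ CN^l\,\theta_{j,N}^{-2}\,\nn{w_{j,N}}_6^3\ \leq\ C\eps_j\,N^l\Big(\frac{N_j}N\Big)^{5/4},\qquad l=0,2.
\]
By interpolation, $\nn{r_{j,N}}_{H^{1+\sigma}}\leq C\eps_jN^{1+\sigma}(N_j/N)^{5/4}$. Since $1+\sigma<5/4$, the sum over $N\geq N_j$ is at most $C\eps_jN_j^{1+\sigma}$. By \eqref{Q},
\[
\nn{Q_jr_j}_{H^{-1+\sigma}}\ \leq\ C\eps_j\tau_jN_j^{1+\sigma}\ =\ C\eps_jhN_j^\sigma.
\]
This proves \eqref{FBound}.

\smallskip
\noindent\emph{Step IV. Summing the errors.} Iterating \eqref{Rec2}, we find $R_J=\sum_{j<J}\Lambda_j(F_j+Q_jz_j)$. Here $\Lambda_j=\prod_{j<i<J}S_iP_{\tau_i}$ is a multiplier with values in $[0,1]$. For $i\leq j$, the Cauchy--Schwarz inequality and \eqref{FBound} give
\[
\E\big|\langle\Lambda_iF_i,\Lambda_jF_j\rangle_{H^{-1}}\big|\ \leq\ \nn{F_i}_{H^{-7/8}}\nn{F_j}_{H^{-9/8}}\ \leq\ Ch^2\eps_i\eps_j\Big(\frac{N_i}{N_j}\Big)^{1/8}\ =\ Ch^2\eps_i\eps_j\,2^{-(j-i)}.
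\]
The bounds \eqref{zBound} form a geometric series with sum at most $Ch$. Therefore
\[
\nn{R_J}_{H^{-1}}^2\ \leq\ Ch^2\Big(1+\sum_{j<J}\eps_j^2\Big).
\]
The last noise is not corrected. However $\tau_J\leq256h^2$, so \eqref{NoiseBand} gives $\nn{P_{\tau_J}\xi_J}_{H^{-1}}\leq C\sqrt h\,\tau_J^{1/4}\leq Ch$. We apply $P_{\tau_J}$ to $\mu_T^n$ and to $\rho$, and use Lemma \ref{L:Transport}-1):
\[
\E\big[\Wc_2(\mu_T^n,\rho)^2\big]\ \leq\ Ch^2+C\nn{P_{\tau_J}(R_J+\xi_J)}_{H^{-1}}^2\ \leq\ Ch^2\Big(1+\sum_{j<J}\eps_j^2\Big).
\]
When $d=1$, the last sum equals $J\leq C\log n$. When $d=2$, it equals $\sum_j\eta_j\leq C$. Both upper bounds follow.

\smallskip
\noindent\emph{Step V. Lower bounds.} Let $d=2$. For small $c$, any $n$ balls of radius $cn^{-1/2}$ carry at most one half of the mass of $\rho$. Hence every measure supported on $n$ points is at distance at least $cn^{-1/2}/\sqrt2$ from $\rho$.

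Let $d=1$. Take any control and set $W=\Wc_2(\mu_T^n,\rho)$. We may assume $\E W\leq n^{-1/2}$. Fix $N\leq\sqrt n$ and $\tau=\delta/(nN)$, where $\delta\in(0,1)$ will be chosen small. Consider
\[
Z_t^N\ :=\ \big(\hat\mu_t^n(k)-\hat\rho(k)\big)_{N\leq k<2N}\ \in\ \mathbb C^N.
\]
By It\^o's formula, $Z_T^N=M_T+\int_{T-\tau}^TD_t\,dt$. Here $M$ is a martingale starting from $Z_{T-\tau}^N$, and
\[
\frac{d\langle M\rangle_t}{dt}=\frac2{n^2}\sum_{k=N}^{2N-1}\omega_k\sum_{i=1}^na_t^i,\qquad D_t(k)=-\frac1n\sum_{i=1}^n\big(\omega_ka_t^i+2\pi\mathrm ik\,b_t^i\big)e^{-2\pi\mathrm ikX_t^i}.
\]
The first quantity lies between $cN^3/n$ and $CN^3/n$. Lemma \ref{L:Mart} therefore gives $\E|M_T|\geq c\sqrt\delta\,N/n$.

To bound $D_t$, let $\lambda$ be either $\frac1n\sum_ia_t^i\delta_{X_t^i}$ or $\frac1n\sum_ib_t^i\delta_{X_t^i}$. Then $|\lambda|\leq C\mu_t^n$. By Parseval's identity and Lemma \ref{L:Transport}-4),
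\[
\Big(\sum_{k=N}^{2N-1}|\hat\lambda(k)|^2\Big)^{1/2}\leq C\|P_{N^{-2}}\lambda\|_{L^2}\leq C\|P_{N^{-2}}\mu_t^n\|_{L^2}\leq C\big(1+N\,\Wc_2(\mu_t^n,\rho)\big).
\]
For $t\in[T-\tau,T]$ we have $\E\Wc_2(\mu_t^n,\rho)\leq\E W+C\sqrt\tau\leq C/N$. Thus $\E|D_t|\leq CN^2$, and
\[
\E|Z_T^N|\ \geq\ (c\sqrt\delta-C\delta)\,N/n,
\]
with $c,C$ independent of $\delta$, of $N$ and of the control. Fix $\delta$ so that the coefficient is positive. The frequency blocks are disjoint, so Lemma \ref{L:Transport}-4) and Jensen's inequality give
\[
\E W\ \geq\ c\,\E\Big[\Big(\sum_{N\leq\sqrt n}\frac{|Z_T^N|^2}{N^2}\Big)^{1/2}\Big]\ \geq\ c\Big(\sum_{N\leq\sqrt n}\frac{(\E|Z_T^N|)^2}{N^2}\Big)^{1/2}\ \geq\ c\,\frac{\sqrt{\log n}}n.\qedhere
\]
\end{proof}

We finish by stating the consequence for other terminal rewards.

\begin{Corollary}[Convergence of the values]
Let Assumption \textup{(A)} hold, with $(K,\kappa)\neq(0,0)$. Let $\mathcal G$ be the set of functions $g\colon\Pc(\T^d)\to\R$ which are $1$-Lipschitz for $\Wc_2$ and attain their maximum at $\rho$. Denote by $v^g$ and $v_n^g$ the values of the mean field problem and of the game with terminal reward $g$. Then
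\[
\sup_{g\in\mathcal G}|v^g-v_n^g|\ =\ \Ec_{n,1},
\]
and the behaviour of this quantity is given by Theorems \ref{T:Drift} and \ref{T:Vol}.
\end{Corollary}
\begin{proof}[\textbf{Proof.}]
For $g\in\mathcal G$ we have $v^g=g(\rho)$ and $g(\rho)-\Ec_{n,1}\leq v_n^g\leq g(\rho)$. The first inequality is an equality for $g=-\Wc_2(\cdot,\rho)$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.

\bibitem{AG} L.~Ambrosio and F.~Glaudo. Finer estimates on the 2-dimensional matching problem. \emph{J. \'Ec. polytech. Math.}, 6:737--765, 2019.

\bibitem{AGT} L.~Ambrosio, M.~Goldman, and D.~Trevisan. On the quadratic random matching problem in two-dimensional domains. \emph{Electron. J. Probab.}, 27, 2022.

\bibitem{AST} L.~Ambrosio, F.~Stra, and D.~Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields}, 173:433--477, 2019.

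\bibitem{BCD} H.~Bahouri, J.-Y.~Chemin, and R.~Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.

\bibitem{BDG} R.~Butez, S.~Dallaporta, and D.~Garc\'ia-Zelada. On the Wasserstein distance between a hyperuniform point process and its mean. arXiv:2404.09549, 2024.

\bibitem{CDJS} P.~Cardaliaguet, S.~Daudin, J.~Jackson, and P.~E.~Souganidis. An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.}, 61, 2023.

\bibitem{CGKPR} A.~Cosso, F.~Gozzi, I.~Kharroubi, H.~Pham, and M.~Rosestolato. Master Bellman equation in the Wasserstein space: Uniqueness of viscosity solutions. \emph{Trans. Amer. Math. Soc.}, 377:31--83, 2024. arXiv:2107.10535.

\bibitem{DDJ} S.~Daudin, F.~Delarue, and J.~Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.}, 287, 2024.

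\bibitem{DFGR} R.~Dwivedi, O.~N.~Feldheim, O.~Gurel-Gurevich, and A.~Ramdas. The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields}, 174:103--131, 2019.

\bibitem{HL} M.~Huesmann and T.~Lebl\'e. The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes. arXiv:2404.18588, 2024.

\bibitem{LY} R.~Lachi\`eze-Rey and D.~Yogeshwaran. Hyperuniformity and optimal transport of point processes. arXiv:2402.13705, 2024.

\bibitem{Lacker} D.~Lacker. Limit theory for controlled McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.}, 55:1641--1672, 2017.

\bibitem{Ledoux} M.~Ledoux. On optimal matching of Gaussian samples. \emph{Zap. Nauchn. Sem. POMI}, 457:226--264, 2017.

\bibitem{Munoz} S.~Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

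\bibitem{Peyre} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24:1489--1501, 2018.

\bibitem{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, pages 167--241. Springer, 1986.

\bibitem{Rosenthal} H.~P.~Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.}, 8:273--303, 1970.

\end{thebibliography}

\end{document}
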